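\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Lower Bound on the Cost of System-Wide Checkpointing in Stream Processing Systems with Random Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jayasekara, Harwood and Karunasekera analyzed system-wide checkpointing with Poisson failures and constant delays. They found that the best interval depends only on the checkpoint cost $c$ and the failure rate $\lambda$, and that the topology wastes a fraction of time of order $\lambda$. We determine how far these conclusions extend to operators with unbounded queues and independent, identically distributed service times, having mean $\tau$, variance $\sigma^2>0$ and an exponential moment. Restart and link delays aside, the least waste of any token-based policy, even one that knows the service times until the next failure, is $w+O(w^{5/4})$ as $w\to0$, where
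\[
w=\sqrt{2\lambda c}+\tfrac{\sqrt\pi}{2}\,\gamma(G)\,\sigma\sqrt{\lambda/\tau}.
\]
This holds uniformly over acyclic topologies $G$ of depth at least two. The constant $\gamma(G)$ is a mean Brownian last-passage time. The topology therefore costs order $\sqrt\lambda$, like checkpointing itself, while the known interval stays optimal to first order. On a fixed connected topology, as $\lambda\to0$, saving in-flight messages in consistent snapshots gives no first-order gain if logging a message costs much more than $\sqrt\lambda$, and removes the topology term if it costs much less. Finally, in the limit of long chains with exponential service times, the best interval is strictly shorter than the known one, which loses an unbounded factor as the latency grows.
\end{abstract}

\section{Introduction}

Stream processing engines such as Apache Flink protect stateful operators by sending a token through their directed acyclic graph (DAG)~\cite{carbone}. Each operator saves its state when the token reaches it. Messages are retained only at the sources, and any failure rolls back the whole graph. For failure rate $\lambda$, checkpoint interval $T$, checkpoint cost $c$, restart cost $R$, depth $n$ and hop delay $\delta$, Jayasekara, Harwood and Karunasekera~\cite{jhk} obtained the utilization
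\begin{equation}\label{eq:jhk}
U=e^{-\lambda(R+(n-1)\delta)}\,\frac{\lambda(T-c)}{e^{\lambda T}-1}.
\end{equation}
Two conclusions follow. The maximizing interval $T^*$ does not depend on the topology. Also, when failures are rare the topology hardly matters: it contributes about $\lambda(n-1)\delta$ to the \emph{waste} $1-U$, against $\sqrt{2\lambda c}$ for checkpoints and rework.

This paper asks how much of this survives when service times fluctuate. A rollback then has a further cost, because it empties the queues that shield operators from each other's fluctuations. Between operators of equal speed these queues refill only diffusively. One might hope to avoid the cost by timing tokens adaptively, by throttling the sources, or by saving some of the queued messages. We prove three results for independent, identically distributed service times with positive variance and an exponential moment.

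\begin{itemize}
\item Every token-based policy pays a second square-root term, whose exact constant we identify. The interval $T^*$ attains the bound to first order. The error estimate is uniform over all DAGs of depth at least two, provided the two square-root terms are small (Theorem~\ref{thm:main}).
\item On a fixed connected DAG, as $\lambda\to0$, the same bound holds for arbitrary consistent snapshots that store messages at any fixed positive cost. The threshold below which storing messages helps is a cost of order $\sqrt\lambda$ per message (Theorem~\ref{thm:log}).
\item The optimality of $T^*$ does not extend to all scales. In the limit of long chains with exponential service times it is strictly too long, and can lose an unbounded factor (Theorem~\ref{thm:deep}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:stream}, \ref{sec:log} and~\ref{sec:scale} derive the three results in turn, and Section~\ref{sec:conclusion} concludes.

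\section{Related Work}\label{sec:related}

The term $\sqrt{2\lambda c}$ goes back to Young~\cite{young} and was refined by Daly~\cite{daly}. Bougeret et al.~\cite{bougeret} proved that periodic checkpoints are optimal under Poisson failures. Vaidya~\cite{vaidya} found that a constant checkpoint latency does not affect the best interval. Jayasekara et al.\ derived Eq.~\ref{eq:jhk} and later extended it to several checkpoint levels~\cite{multi}. However, in all of these models work advances at a constant rate between checkpoints, so there are no queues to lose.

Chandy and Lamport~\cite{cl} introduced snapshots that include the messages in the channels. Siachamis et al.~\cite{checkmate} compare checkpointing protocols for dataflows experimentally, and StreamGuard~\cite{streamguard} restarts only the failed partitions. We know of no earlier lower bound on checkpointing waste that accounts for the contents of the queues.

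Without failures our system is an acyclic fork-join network~\cite{bmt}. For a chain, Glynn and Whitt~\cite{gw} showed that the departure times have a Brownian last-passage limit. Baryshnikov~\cite{bary} and Gravner et al.~\cite{gtw} identified that limit with the largest eigenvalue in the Gaussian Unitary Ensemble (GUE). Martin~\cite{martin} and Bodineau and Martin~\cite{bm} treated growing chains with general service times, and Rost~\cite{rost} solved the exponential case. The square-root cost of filling a chain is thus known. Our estimate for general DAGs uses Chatterjee's form of the Lindeberg method~\cite{chatterjee}, which Suidan~\cite{suidan} applied to last-passage times.

Growth models and queues that are reset at Poisson times have also been studied~\cite{gms,hpss}, but without a controller who decides what survives the reset. Our subject is whether such a controller can make the filling cost overlap with the checkpointing cost, or buy its way out of it.

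\section{Fundamental Utilization Model}\label{sec:model}

In this section we add random service times and general policies to the model of~\cite{jhk}.

\subsection{Without failure}

Let $G$ be a DAG of $N$ operators whose longest path has $n\ge2$ operators. The stream is a sequence of batches. Since we measure capacity, the sources always have input. Each operator handles the batches in order, and can start batch $j$ once all its predecessors have delivered their output for batch $j$. Channels have unbounded queues and a constant link delay $d\ge0$.

Operator $v$ needs time $S_{v,j}\ge0$ for batch $j$. These times are independent copies of a variable $S$ with mean $\tau$, variance $\sigma^2>0$ and $\E e^{\theta S}<\infty$ for some $\theta>0$. Write $W_v(j)=S_{v,1}+\dots+S_{v,j}$.

A \emph{maximal chain} is a source-to-sink path in the transitive reduction of $G$. Let $P$ be their number and put
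\[
\Lambda=n+\ln P .
\]
A \emph{route} to batch $m$ consists of a maximal chain $v_1,\dots,v_r$ and indices $1=j_0\le j_1\le\dots\le j_r=m$. Its $m+r-1$ \emph{cells} are the pairs $(v_i,j)$ with $j_{i-1}\le j\le j_i$. Let $\Pi_m$ be the set of these routes.

When $d=0$, the finishing times obey $F_v(j)=S_{v,j}+\max\{F_v(j-1),\max_{u\to v}F_u(j)\}$. The operators on any path lie in a maximal chain. Unrolling the recursion therefore shows that an initially empty system finishes $m$ batches at time
\[
D(m)=\max_{\pi\in\Pi_m}\sum_{(v,j)\in\pi}S_{v,j}.
\]

\subsection{Including checkpoints, failure and restart}

A token may follow any batch. An operator that has finished this batch forwards the token and pauses for time $c\ge0$. When all operators have finished the pause, the checkpoint is complete and the batches before the token are \emph{committed}.

Failures form an independent Poisson process of rate $\lambda$. A \emph{run} is the time between two failures, so its length $X$ is exponential with mean $1/\lambda$. A run begins with a restart of length $R$, which a failure may interrupt. It then continues from the last complete checkpoint, with empty channels. Service times are drawn afresh in each run, and we number the batches of a run from $1$.

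A \emph{policy} sees the past and all service times of the current run, but not $X$. It chooses token positions $0=m_0<m_1<m_2<\cdots$, possibly at random, and may keep any operator idle at any time. Idling covers throttling and back-pressure, so our impossibility results also apply to bounded queues. Utilization is committed work per unit time:
\[
U=\liminf_{i\to\infty}\frac{\lambda\tau}{i}\,\E[\text{batches committed in the first $i$ runs}].
\]

Every route to batch $m_k$ is interrupted by $k-1$ pauses and followed by one more. Checkpoint $k$ therefore completes no earlier than $R+D(m_k)+kc$. Without idling, it completes at most $(n-1)d$ after that time. Averaging over $X$, every policy satisfies
\begin{equation}\label{eq:upper}
U\le e^{-\lambda R}\sup\;\lambda\tau\,\E\sum_{k\ge1}(m_k-m_{k-1})\,e^{-\lambda(D(m_k)+kc)},
\end{equation}
where the supremum is over positions that may depend on the service times. The \emph{periodic policy}, with $m_k=kb$ and no idling, satisfies
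\begin{equation}\label{eq:periodic}
U\ge e^{-\lambda(R+(n-1)d)}\,\lambda\tau b\sum_{k\ge1}\E\,e^{-\lambda(D(kb)+kc)},
\end{equation}
with equality if $d=0$. For constant service times $D(m)=(m+n-1)\tau$, and the right side is Eq.~\ref{eq:jhk} with $T=b\tau+c$ and $\delta=\tau+d$.

\subsection{Optimization for a single process}

Let $U_1(T)=\lambda(T-c)/(e^{\lambda T}-1)$, with maximum $U_1^*$ at $T^*$. For $c=0$ put $T^*=0$ and $U_1^*=1$. The first-order condition is $\lambda(T^*-c)=1-e^{-\lambda T^*}$, so for small $\lambda c$
\begin{equation}\label{eq:young}
\lambda T^*=\sqrt{2\lambda c}+O(\lambda c),\qquad U_1^*=e^{-\lambda T^*}=1-\sqrt{2\lambda c}+O(\lambda c).
\end{equation}
We have $\lambda(T-c)\le U_1^*(e^{\lambda T}-1)$ for all $T\ge0$. Hence every sequence $0=t_0\le t_1\le\cdots$ satisfies
\begin{equation}\label{eq:telescope}
\lambda\sum_{k\ge1}(t_k-t_{k-1}-c)\,e^{-\lambda t_k}\le U_1^*\sum_{k\ge1}\big(e^{-\lambda t_{k-1}}-e^{-\lambda t_k}\big)\le U_1^*.
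\end{equation}
This is the classical optimality of periodic checkpoints, in the form that we need.

\section{Utilization of a Stream Processing System}\label{sec:stream}

In this section we estimate $D(m)$ uniformly over all topologies and then bound Eq.~\ref{eq:upper}. The derivations use time units in which $\tau=1$. The letter $C$ and the $O(\cdot)$ terms denote constants that depend only on the law of $S$.

\subsection{The constant of a topology}

Give each operator an independent standard Brownian motion $B_v$, and define
\[
\mathcal L(t)=\max\sum_{i=1}^r\big(B_{v_i}(s_i)-B_{v_i}(s_{i-1})\big),\qquad \gamma=\gamma(G)=\E\mathcal L(1).
\]
The maximum is over maximal chains and times $0=s_0\le\dots\le s_r=t$. By scaling, $\E\mathcal L(t)=\gamma\sqrt t$.

For a chain of $n$ operators, $\mathcal L(1)$ has the law of the largest eigenvalue of an $n\times n$ GUE matrix with entries of unit variance~\cite{bary,gtw}. Its mean $\gamma_n$ is nondecreasing in $n$, with $\gamma_2=2/\sqrt\pi$ and $\gamma_n\sim2\sqrt n$.

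For general $G$, put $H=\ln P$. The maximum along one chain is a supremum of Gaussians of variance one, so it is sub-Gaussian with parameter one about its mean. Taking the largest of $P$ such variables gives
\begin{equation}\label{eq:gammaup}
\gamma_n\le\gamma\le\gamma_n+\sqrt{2H}.
\end{equation}

For a lower bound in terms of $H$ we build a chain greedily. Work in the transitive reduction, with a root added before the sources. Let $P(v)$ count the paths from $v$ to a sink, and put $s(v)=H-\ln P(v)$. Then $s$ is $0$ at the root and $H$ at the sinks.

At a vertex $u$ other than a sink, the numbers $\ell_v=s(v)-s(u)\ge0$ of its successors satisfy $\sum_ve^{-\ell_v}=1$. Also $\sum_{k\ge0}1/((k+1)(k+2))=1$. So for some integer $k\ge0$, at least $e^k/(k+2)^2$ successors have $\ell_v\in[k,k+1)$. Among them choose one that maximizes $B_v(s(u)+k)-B_v(s(u))$. Use it during $[s(u),s(v)]$, and continue from $v$.

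In a transitive reduction, two vertices of a path have no common successor. Each step therefore inspects Brownian motions that were not inspected before. The mean maximum of $q$ independent standard Gaussians is nonnegative, and equals $\sqrt{2\ln q}-O(\ln\ln q/\sqrt{\ln q})$ for large $q$. The conditional mean gain of the step is thus at least $\sqrt2\,k-C\ln(k+2)$, and hence at least $\sqrt2\,\ell_v-C\ln(2+\ell_v)$ with a larger $C$. There are at most $n$ steps and their lengths sum to $H$, so concavity gives
\begin{equation}\label{eq:gammalow}
\gamma\sqrt H\ge\sqrt2\,H-Cn\ln(2+H/n).
\end{equation}
If $H/n$ exceeds a large constant, this gives $\gamma^2\ge H$. Otherwise we use $\gamma^2\ge\gamma_n^2\ge n/C$. Together with Eq.~\ref{eq:gammaup},
\begin{equation}\label{eq:gamma}
\Lambda/C\le\gamma^2\le C\Lambda .
\end{equation}

\subsection{Including general service times}

Put $\Delta(m)=D(m)-m$ and $z=1+m/\Lambda$. We show that for every $G$ and $m\ge1$,
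\begin{equation}\label{eq:moments}
\big|\E\Delta(m)-\sigma\gamma\sqrt m\big|\le C\Lambda z^{3/8},\qquad
\E\big[(\Delta(m)^+)^2\big]\le C\Lambda^2z^{17/16}.
\end{equation}
A route has at most $\Lambda z$ cells, and
\[
\ln|\Pi_m|\le H+\ln\tbinom{m+n}{n}\le\Lambda+\Lambda\ln(ez)\le C\Lambda z^{1/16}.
\]
Index cells by $\alpha$ and let $\xi_\alpha=S_\alpha-1$. Then $\Delta(m)$ is within $n$ of $\max_\pi\sum_{\alpha\in\pi}\xi_\alpha$. Fix a sufficiently small $\beta_0>0$, depending on the law of $S$.

\paragraph{Second moment.} For $0<\beta\le\beta_0$ we have $\E e^{\beta\xi_\alpha}\le e^{C\beta^2}$. With $\beta=\beta_0z^{-15/32}$, a sum over routes gives $\E e^{\beta(\Delta(m)-n)}\le\exp(C\Lambda z^{1/16})$. So $\Delta(m)$ exceeds $n+(C\Lambda z^{1/16}+t)/\beta$ with probability at most $e^{-t}$. Integrating proves the second bound.

\paragraph{Passing to Gaussian weights.} For real weights $y=(y_\alpha)$ and $0<\beta\le\beta_0$ let
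\[
\Psi(y)=\frac1\beta\ln\sum_{\pi\in\Pi_m}\exp\Big(\beta\sum_{\alpha\in\pi}y_\alpha\Big).
\]
This is within $\beta^{-1}\ln|\Pi_m|$ of the largest route weight. The derivative $p_\alpha=\partial_\alpha\Psi$ is the probability that a route drawn in proportion to its summand contains $\alpha$. Hence $\sum_\alpha p_\alpha\le\Lambda z$. Differentiating again gives $|\partial_\alpha\ln p_\alpha|\le\beta$ and $|\partial_\alpha^3\Psi|\le\beta^2p_\alpha$.

Let the $\xi'_\alpha$ be independent centered Gaussians of variance $\sigma^2$. Independently for each cell, let $y^t_\alpha$ equal $\xi_\alpha$ with probability $t$ and $\xi'_\alpha$ otherwise. Then $\frac{d}{dt}\E\Psi(y^t)$ is the sum over $\alpha$ of the mean change in $\Psi$ when coordinate $\alpha$ is switched from $\xi'_\alpha$ to $\xi_\alpha$.

Expand in that coordinate around $0$, and let $p^0_\alpha$ be the value of $p_\alpha$ there. The terms up to second order cancel. The remainder is at most
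\[
\beta^2\,\E p_\alpha^0\;\E\big[|\xi_\alpha|^3e^{\beta|\xi_\alpha|}+|\xi'_\alpha|^3e^{\beta|\xi'_\alpha|}\big]\le C\beta^2\,\E p^0_\alpha .
\]
Moreover $\E p_\alpha(y^t)\ge\E p_\alpha^0\;\E e^{-\beta|y^t_\alpha|}\ge\E p^0_\alpha/C$. Therefore $|\frac{d}{dt}\E\Psi(y^t)|\le C\beta^2\Lambda z$. Taking $\beta=\beta_0z^{-5/16}$, the mean largest route weights under $\xi$ and $\xi'$ differ by at most $C\Lambda z^{3/8}$.

\paragraph{Passing to Brownian motion.} Take $\xi'_{v,j}=\sigma(B_v(j)-B_v(j-1))$, and let $\omega_{v,j}$ be the oscillation of $B_v$ on $[j-1,j]$. Match a route with a time vector on the same chain if $s_i\in[j_i-1,j_i]$ for all $i$. Every route and every time vector has a match.

After division by $\sigma$, the weight of a route differs from the Brownian sum of any match by at most $\sum_i(\omega_{v_i,j_{i-1}}+\omega_{v_i,j_i})$. The exponential of this sum has mean at most $C^n$. Its maximum over routes therefore has mean at most $\ln|\Pi_m|+Cn\le C\Lambda z^{1/16}$. This completes the proof of Eq.~\ref{eq:moments}.

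\subsection{A bound for every policy}

A policy could place its tokens where the network happens to be fast. We now show that this gains nothing to first order. Put
\[
w_1=\sqrt{2\lambda c},\qquad w_2=\tfrac{\sqrt\pi}{2}\sigma\gamma\sqrt\lambda,\qquad w=w_1+w_2,\qquad \eta=w^{1/4},
\]
and assume that $w$ is below a small constant. By Eq.~\ref{eq:gamma}, $\lambda\le\lambda\Lambda\le Cw^2$.

For a random function $f$ of $m$, write $\langle f\rangle=\lambda\sum_{m\ge1}e^{-\lambda m}\E f(m)$. This is the mean of $f(\lceil X\rceil)$ multiplied by $\langle1\rangle\in[1-\lambda,1]$. For batch $m$, let $k$ be the first index with $m_k\ge m$, and define
\[
\rho(m)=D(m_k)-D(m)+kc,\qquad \rho_0(m)=m_k-m+kc .
\]
Both are infinite if there is no such $k$. Let $\psi(x)=1-e^{-\lambda x}$, $f=\psi(\Delta)$ and $g=\psi(\rho)\in[0,1]$. The quantity under the supremum in Eq.~\ref{eq:upper} is then $\langle(1-f)(1-g)\rangle$. Only $g$ depends on the policy.

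\paragraph{The cost of filling the network.} Let $Q=(\lambda\Delta^+)^2+(e^{\lambda\Delta^-}-1)^2$. Considering each sign of $\Delta$ gives $f^2\le Q$ and $f\ge\lambda\Delta-Q$. For any fixed $v$ we have $D(m)\ge W_v(m)$, and $\E e^{\lambda(m-W_v(m))}\ge1$. Hence
\[
\E\big(e^{\lambda\Delta^-}-1\big)^2\le\E\big(e^{\lambda(m-W_v(m))}-1\big)^2\le e^{C\lambda^2m}-1 .
\]
Using Eq.~\ref{eq:moments} and $\E\sqrt X=\frac12\sqrt{\pi/\lambda}$, we obtain
\begin{equation}\label{eq:f}
\begin{aligned}
\langle Q\rangle&\le C(\lambda\Lambda)^{15/16}+C\lambda\le Cw^{15/8},\\
\langle f\rangle&\ge(1-\lambda)w_2-C(\lambda\Lambda)^{5/8}-\langle Q\rangle\ge w_2-Cw^{5/4}.
\end{aligned}
\end{equation}

\paragraph{The cost of waiting for a checkpoint.} Let $v$ be the last operator of a heaviest route to batch $m$, with ties broken by a fixed rule. Extending that route gives $D(m')-D(m)\ge W_v(m')-W_v(m)$ for all $m'\ge m$. Hence
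\[
\rho\ge(1-\eta)\rho_0-J,\qquad J=\sup_{m'\ge m}\sum_{j=m+1}^{m'}(1-\eta-S_{v,j}).
\]
The choice of $v$ depends only on the batches up to $m$. So $J$ is the supremum of a random walk with drift $-\eta$ and step variance $\sigma^2$, and Kingman's bound~\cite{kingman} gives $\E J\le\sigma^2/(2\eta)$.

On $[0,\infty)$ the function $\psi$ is increasing, concave and $\lambda$-Lipschitz, with $\psi(0)=0$. Thus $g\ge(1-\eta)\psi(\rho_0)-\lambda J$. Applying Eq.~\ref{eq:telescope} to each realization of $t_k=m_k+kc$ gives $\langle1-\psi(\rho_0)\rangle\le U_1^*$. By Eq.~\ref{eq:young},
\begin{equation}\label{eq:g}
\langle g\rangle\ge(1-\eta)(1-\lambda-U_1^*)-\frac{\lambda\sigma^2}{2\eta}\ge w_1-Cw^{5/4}.
\end{equation}

\paragraph{The overlap between the two costs.} Since $fg\le\eta g^2+f^2/(4\eta)\le\eta g+Q/(4\eta)$, Eqs.~\ref{eq:f} and~\ref{eq:g} give
\begin{equation}\label{eq:allpolicies}
\langle(1-f)(1-g)\rangle\le1-\langle f\rangle-(1-\eta)\langle g\rangle+\frac{\langle Q\rangle}{4\eta}\le1-w+Cw^{5/4}.
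\end{equation}

\subsection{Optimization of utilization}

Take the periodic policy with $b=\max\{1,\lceil T^*-c\rceil\}$ and put $T=b+c$, so that $T^*\le T\le T^*+1$. In the product
\[
U_1(T)=\Big(1-\frac cT\Big)\frac{\lambda T}{e^{\lambda T}-1},
\]
the first factor is nondecreasing and the second is $\lambda$-Lipschitz. Hence $U_1(T)\ge U_1^*-\lambda\ge1-w_1-Cw^2$.

The probability that $\lceil X/T\rceil=k$ is proportional to $e^{-\lambda kT}$. Using $e^{-x}\ge1-x$,
\[
\lambda b\sum_{k\ge1}\E e^{-\lambda(D(kb)+kc)}\ge U_1(T)\Big(1-\lambda\,\E\Delta\big(b\lceil X/T\rceil\big)\Big).
\]
Now $b\lceil X/T\rceil\le X+T$ and $\lambda T\le Cw$. By Eq.~\ref{eq:moments}, the subtracted term is at most
\[
w_2\big(1+C\sqrt{\lambda T}\big)+C(\lambda\Lambda)^{5/8}\le w_2+Cw^{5/4}.
\]
We substitute this into Eq.~\ref{eq:periodic}, substitute Eq.~\ref{eq:allpolicies} into Eq.~\ref{eq:upper}, and restore the time unit. This proves the main result.

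\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model} there are constants $w_0,C>0$, depending only on the law of $S/\tau$, with the following property. Let $G$ be any DAG of depth $n\ge2$, and suppose that
\[
w=\sqrt{2\lambda c}+\tfrac{\sqrt\pi}{2}\,\gamma(G)\,\sigma\sqrt{\lambda/\tau}\le w_0 .
\]
Then every policy has
\[
U\le e^{-\lambda R}\big(1-w+Cw^{5/4}\big),
\]
and the periodic policy with $b=\max\{1,\lceil(T^*-c)/\tau\rceil\}$ has
\[
U\ge e^{-\lambda(R+(n-1)d)}\big(1-w-Cw^{5/4}\big).
\]
\end{theorem}

For example, two operators in series have $w=\sqrt{2\lambda c}+\sigma\sqrt{\lambda/\tau}$. For a long chain the second term is asymptotic to $\sqrt{\pi\lambda n\sigma^2/\tau}$. It overtakes the first at about $n=2c\tau/(\pi\sigma^2)$, and it remains when checkpoints are free. For any fixed system, its ratio to the depth term $\lambda(n-1)\delta$ of Eq.~\ref{eq:jhk} tends to infinity as $\lambda\to0$.

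\section{Including the State of the Channels}\label{sec:log}

The new term arises because every run starts with empty queues, so the natural remedy is to save their contents. In this section we fix a connected $G$, the law of $S$, and $c>0$, $R$ and $d$, and we let $\lambda\to0$. Constants may now depend on all the fixed quantities. Again $\tau=1$, and we write $h=\lambda^{-1/2}$, so that $wh$ is constant.

A \emph{consistent snapshot}~\cite{cl} is an integer vector $x$ with $x_u\ge x_v$ on every channel $u\to v$. Operator $v$ pauses for time $c$ between batches $x_v$ and $x_v+1$. The snapshot \emph{stores} the batches $j$ with $x_v<j\le x_u$ on each channel. Token checkpoints are the case of equal coordinates.

Logging one batch of one channel takes time $\kappa=\kappa(\lambda)$. Any operator may do this work, at any time after the batch is produced. It is paid only once, however many snapshots store the batch. A snapshot is complete when its pauses and its logging are done. Snapshots are coordinatewise nondecreasing and complete in order. A failure discards everything except the last complete snapshot, whose stored batches return to their queues.

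Policies have the same knowledge as before, and $\min_vx_v$ batches count as committed. Let $U^*_\kappa$ be the supremum of utilization over these policies.

\subsection{With expensive logging}

Assume $\kappa h\to\infty$. Consider a run that starts from a snapshot $x^0$, and number the batches so that $\max_vx^0_v=0$. Define $D$ and $\Delta$ from the batches $j\ge1$. Let $x$ be the last complete snapshot at time $X$, and put $M=\max_vx_v$. Let $Z$ count the indices $j\ge1$ stored by some snapshot that is complete by time $X$. Each of these was logged during the run.

For each operator, consider the partial sums of its service times from batch $x^0_v+1$ onwards. Among all such sums that are at most $X$, let $\Xi\ge0$ be the largest excess of the number of terms over the sum. Doob's inequality and Wald's identity, applied at the first passage over $X$, give $\E\Xi^2=O(h^2)$. Counting the time spent by one operator, and by all of them, gives
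\begin{equation}\label{eq:budget}
M\le X+\Xi,\qquad \sum_v(x_v-x_v^0)\le N(X+\Xi)-\kappa Z .
\end{equation}

We claim that for every fixed $\varepsilon>0$, uniformly over $x^0$ and the policy,
\begin{equation}\label{eq:claim}
\E[X-M+\varepsilon\kappa Z]\ge(wh-\varepsilon-o(1))\,h .
\end{equation}
To see that this suffices, consider the potential $\max_vx_v+\varepsilon\sum_vx_v$, which is at least $(1+\varepsilon N)\min_vx_v$. By Eqs.~\ref{eq:budget} and~\ref{eq:claim}, its mean increase in a run is at most $(1+\varepsilon N)h^2-(wh-O(\varepsilon)-o(1))h$. Summing over runs, and letting first $\lambda$ and then $\varepsilon$ tend to zero, gives
\begin{equation}\label{eq:expensive}
1-U^*_\kappa\ge(1-o(1))\,w .
\end{equation}

To prove Eq.~\ref{eq:claim}, take any sequence of starting snapshots and policies with $\lambda\to0$. We may assume that the left side is $O(h)$. Then Eq.~\ref{eq:budget} gives
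\begin{equation}\label{eq:apriori}
\E|X-M|=O(h),\qquad \E Z=O(h/\kappa)=o(h^2).
\end{equation}
Below, $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability.

\paragraph{Separating the checkpoint cost.} Go through the snapshots that the policy would take without failure. \emph{Keep} a snapshot if its largest coordinate exceeds that of the last kept one, initially $0$, by at least $\varepsilon h$. Let the $k$th kept snapshot have smallest coordinate $m_k$, largest coordinate $M_k$ and completion time $t_k$, with all three equal to $0$ for $k=0$. Let $K$ of them be complete by time $X$. Then $M_K\le M\le M_K+\varepsilon h$, so
\[
X-M\ge(X-t_K+cK)+Y-\varepsilon h,\qquad Y=t_K-cK-M_K .
\]
The $t_k$ are independent of $X$. By Eqs.~\ref{eq:telescope} and~\ref{eq:young}, the term in parentheses has mean at least $(1-U_1^*)/\lambda=(\sqrt{2c}-o(1))h$. It remains to prove $\E Y\ge(\frac{\sqrt\pi}{2}\sigma\gamma-o(1))h$.

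We always have $Y\ge-\Xi$. Indeed, by time $t_K$ some operator has handled at least $M_K$ batches and made $K$ pauses.

\paragraph{The last kept snapshot is nearly aligned.} Since $G$ is connected, kept snapshot $k$ stores every index in $(m_k,M_k]$ on some channel. Fix $A>1$, and let $Z'$ count the indices counted by $Z$ that lie within $Ah$ of $X$.

The time at which an index $j$ first belongs to a complete snapshot is independent of $X$. Given that $X$ exceeds this time, the density of $X$ is at most $\lambda$. Summing over $j$,
\[
\E Z'\le2Ah\lambda\,\E Z=o(h).
\]
If $|M_K-X|\le(A-1)h$ and $X>Ah+1$, then $Z'\ge\min\{M_K-m_K,\lfloor h\rfloor\}$. By Eq.~\ref{eq:apriori}, these two conditions fail with probability $O(1/(A-1))+o(1)$. Since $A$ is arbitrary,
\begin{equation}\label{eq:aligned}
M_K-m_K=o_{\mathbb P}(h),\qquad m_K=X+O_{\mathbb P}(h).
\end{equation}
In particular, $m_K\ge1$ with probability tending to one.

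\paragraph{A heaviest route misses few pauses.} Take a heaviest route to batch $m_K$, with chain $(v_i)$ and indices $(j_i)$. Consider one of the first $K$ kept snapshots, $y$. Call it \emph{bypassed} if it stores batch $j_i$ on the channel $v_i\to v_{i+1}$ for some $i<r$.

Suppose $y$ is not bypassed, and let $i\ge1$ be the first index with $y_{v_i}<j_i$.
\begin{itemize}
\item If $i=1$, the pause of $v_1$ precedes its batch $j_1$.
\item If $i>1$, then $j_{i-1}\le y_{v_i}<j_i$, so the pause of $v_i$ lies between two of its cells on the route.
\item If there is no such $i$, the pause of $v_r$ follows the route.
\end{itemize}
These pauses and the services of the route occupy disjoint parts of $[0,t_K]$. So if $K'$ snapshots are bypassed, then $t_K\ge D(m_K)+c(K-K')$.

A snapshot that stores $j_i$ stores every index from $j_i$ up to its largest coordinate. That coordinate therefore lies in $[j_i,j_i+Z)$. The largest coordinates of kept snapshots are at least $\varepsilon h$ apart, so $K'\le n(1+Z/(\varepsilon h))=o_{\mathbb P}(h)$. With Eq.~\ref{eq:aligned},
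\[
Y\ge\Delta(m_K)-o_{\mathbb P}(h).
\]

\paragraph{Taking expectations.} Let $m'\le m$. Cutting a route after batch $m'$, or extending one from there, gives
\[
|\Delta(m)-\Delta(m')|\le n+\sum_v\ \max_{m'\le j,j'\le m}\big|W_v(j)-W_v(j')-(j-j')\big| .
\]
The walks $W_v$ are independent of $X$. Kolmogorov's inequality and Eq.~\ref{eq:aligned} therefore give $\Delta(m_K)=\Delta(\lceil X\rceil)+O_{\mathbb P}(\sqrt h)$. The case $m'=0$, with $\Delta(0)=0$, also gives $\E\Delta(\lceil X\rceil)^2=O(h^2)$.

Thus $(\Delta(\lceil X\rceil)-Y)^+/h$ tends to zero in probability. It is bounded in $L^2$ because $Y\ge-\Xi$, so its mean tends to zero as well. By Eq.~\ref{eq:moments},
\[
\E Y\ge\E\Delta(\lceil X\rceil)-o(h)=\big(\tfrac{\sqrt\pi}{2}\sigma\gamma-o(1)\big)h .
\]
This proves Eq.~\ref{eq:claim}, and with it Eq.~\ref{eq:expensive}.

\subsection{With cheap logging}

Assume $\kappa h\to0$. Let each operator log all its output, idling as needed so that a batch takes time $S+N\kappa$. During a run, an operator handles only batches that all its predecessors had produced in the restored snapshot. If these run out, it idles through dummy batches with the same law. It makes its $k$th pause after the first batch that takes its processing time in the run past $k(T^*-c)$. The resulting snapshots are consistent, and the policy needs no advance knowledge.

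For a given operator, let $\nu_k$ be the number of real or dummy batches before pause $k$, with $\nu_0=0$. Snapshot $k$ completes at time $R+kT^*+V_k$, where $V_k$ is the largest of the $N$ overshoots. We use three standard renewal bounds:
\[
\E\nu_k\ge\frac{k(T^*-c)}{1+N\kappa},\qquad \E(\nu_k-\nu_{k-1})^2=O(T^{*2}),\qquad \E V_k^2=O(1).
\]
The first is Wald's identity. The second holds because $\nu_k-\nu_{k-1}$ is stochastically at most $\nu_1$. The third is Lorden's bound~\cite{lorden}, by which the second moment of an overshoot is bounded uniformly in the level when the steps have a third moment.

Let $I_v(i)$ be the number of real or dummy batches that $v$ handles in run $i$ before the last complete snapshot. These numbers are independent across runs, and all have the same mean $\mu$. Summation by parts, $e^{-x}\ge1-x$ and the Cauchy--Schwarz inequality give
\[
\lambda\mu=\lambda e^{-\lambda R}\sum_{k\ge1}e^{-\lambda kT^*}\,\E\big[(\nu_k-\nu_{k-1})e^{-\lambda V_k}\big]\ge\frac{U_1^*}{1+N\kappa}-O(\lambda).
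\]
The snapshots from which successive runs start satisfy
\[
x_v(i+1)=\min\Big\{x_v(i)+I_v(i),\ \min_{u\to v}x_u(i)\Big\}.
\]
So $x_v(i)$ is either $\sum_{l<i}I_v(l)$, or $x_u(i')+\sum_{i'<l<i}I_v(l)$ for some predecessor $u$ and some $i'<i$. The strong law and induction along $G$ give $x_v(i)/i\to\mu$ for every $v$. By Fatou's lemma, $U\ge\lambda\mu\ge1-\sqrt{2\lambda c}-O(\kappa+\lambda)$.

Combining this with Eq.~\ref{eq:expensive} and the periodic policy of Theorem~\ref{thm:main} gives the threshold.

\begin{theorem}\label{thm:log}
Fix a connected DAG of depth at least two, the law of $S$, and $c>0$, $R$ and $d$. Let $\lambda\to0$.
\begin{enumerate}
\item If $\kappa/\sqrt\lambda\to\infty$, and in particular if $\kappa>0$ is fixed, then $1-U^*_\kappa=(1+o(1))\,w$. The periodic policy of Theorem~\ref{thm:main}, which logs nothing, attains this.
\item If $\kappa/\sqrt\lambda\to0$, then $1-U^*_\kappa\le(1+o(1))\sqrt{2\lambda c}$.
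\end{enumerate}
\end{theorem}

\section{Comparison and Scaling Up}\label{sec:scale}

In this section we return to token checkpoints and compare with Eq.~\ref{eq:jhk} as the system grows.

\subsection{Wide topologies}

Eq.~\ref{eq:jhk} sees a topology only through its depth. Take $n$ stages of $p$ operators each. If they form $p$ separate chains, then $\gamma\le\gamma_n+\sqrt{2\ln p}$ by Eq.~\ref{eq:gammaup}. If consecutive stages are completely connected, as in a shuffle, then $P=p^n$, and Eqs.~\ref{eq:gammaup} and~\ref{eq:gammalow} give $\gamma\sim\sqrt{2n\ln p}$ as $p\to\infty$.

For $p=n$, the topology terms in Theorem~\ref{thm:main} therefore differ by a factor asymptotic to $\sqrt{(\ln n)/2}$. The two systems have the same depth and the same number of operators.

\subsection{Deep topologies}

Theorem~\ref{thm:main} requires small $w$. To see what happens beyond it, take a chain of $n$ operators with $d=0$ and exponential service times of mean $\tau=L/n$. A lone batch crosses it in mean time $L$, which plays the role of $(n-1)\delta$. Fix $\lambda$, $c>0$, $R$ and $L>0$, put $a=\lambda L$, and let $n\to\infty$.

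Rost's theorem~\cite{rost} states that $D(m)\to(\sqrt x+\sqrt L)^2$ in probability when $m\tau\to x>0$. By Eq.~\ref{eq:upper}, every policy has $U\le e^{-\lambda R}\lambda\tau\sum_m\E e^{-\lambda D(m)}$. The $m$th term is at most $(1+\lambda\tau)^{-m}$, so dominated convergence gives
\begin{equation}\label{eq:erfc}
\limsup_{n\to\infty}U\le e^{-\lambda R}\int_0^\infty e^{-(\sqrt y+\sqrt a)^2}dy=e^{-\lambda R}\big(e^{-a}-\sqrt{\pi a}\,\operatorname{erfc}\sqrt a\big).
\end{equation}

Next take the periodic policy with $b=\lceil x/\tau\rceil$, whose interval at the source tends to $x+c$. By Eq.~\ref{eq:periodic} and dominated convergence, its utilization tends to
\[
\widehat U(x)=\lambda x\,e^{-\lambda R-a}\sum_{k\ge1}e^{-\lambda k(x+c)-2\lambda\sqrt{kxL}}=e^{-\lambda R-a}\,U_1(x+c)\,\varphi(x).
\]
Here $\varphi(x)=\E e^{-2\lambda\sqrt{LxK}}$, with $K=\lceil X/(x+c)\rceil$. This is Eq.~\ref{eq:jhk} multiplied by $\varphi(x)$.

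The function $y\mapsto e^{-2\lambda\sqrt{Ly}}$ is the Laplace transform of a positive stable law. So $\varphi$ is a mixture, over $s>0$, of the functions
\[
\E e^{-sxK}=\Big(1+\frac{e^{sx}-1}{1-e^{-\lambda(x+c)}}\Big)^{-1}.
\]
The logarithmic derivative of the fraction is
\[
\frac{s}{1-e^{-sx}}-\frac{\lambda}{e^{\lambda(x+c)}-1}>\frac1x-\frac1{x+c}>0 .
\]
The series shows that $\varphi$ is differentiable, and Fatou's lemma gives $\varphi'<0$. The factor $U_1(x+c)$ is largest at $x^*=T^*-c$, where its derivative vanishes. Hence $\widehat U'(x^*)<0$, and $\widehat U(x)<\widehat U(x^*)$ for all $x>x^*$.

Finally, $K\ge1$ gives $\widehat U(x^*)\le e^{-\lambda R-a-2\sqrt{a\lambda x^*}}$. For $a\ge1$, the first term of the series gives $\widehat U(1/(\lambda a))\ge a^{-1}e^{-\lambda R-a-3-\lambda c}$. We have proved the following.

\begin{theorem}\label{thm:deep}
For chains with $d=0$, $c>0$ and exponential service times of mean $L/n$, in the limit $n\to\infty$, every policy obeys Eq.~\ref{eq:erfc}. For every $L>0$, each best periodic interval is strictly shorter than $T^*$. For $a=\lambda L\ge1$,
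\[
\frac{\widehat U(T^*-c)}{\max_x\widehat U(x)}\le a\,\exp\Big(3+\lambda c-2\sqrt{a\lambda(T^*-c)}\Big),
\]
which tends to zero as $L\to\infty$.
\end{theorem}

For example, the DAG illustrated in~\cite{jhk} has $\lambda=0.005$ per minute, $c=5$ minutes, $R=10$ minutes and a latency of $24.5$ minutes, and Eq.~\ref{eq:jhk} gives $U=0.667$. In the limit above with the same latency, Eq.~\ref{eq:erfc} shows that no policy exceeds $0.476$, however cheap its checkpoints are.

\section{Conclusion}\label{sec:conclusion}

For identical operators with independent random service times, system-wide rollback costs two square-root terms, and to first order no token policy can make them overlap. The interval of Jayasekara et al.\ is optimal to first order on every DAG for which these terms are small. On a fixed connected DAG it remains so against consistent snapshots with any fixed positive logging cost. Their utilization formula, however, is not attainable in this setting when failures are rare, and on long exponential chains their interval ceases to be optimal.

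Our bounds do not cover local recovery, replication, or service times that repeat on replay. Operators with spare capacity would also need a separate analysis. We leave open the optimal waste when $\kappa$ is of order exactly $\sqrt\lambda$, and a version of Theorem~\ref{thm:log} that is uniform in the topology.

\end{document}
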